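# A Sharp Donsker Threshold for Random Forest Weights in Stabilized Direct Learning

Claude

*Autonomous unpublished manuscript*

**Summary.** Stabilized Direct Learning (SD-Learning) estimates an individualized treatment rule by weighted least squares, with weights learned from the squared residuals of the same sample. Its theory requires the fitted weights to stay in a Donsker class. Random forests have been claimed to meet this requirement, and are widely suspected not to. We find the dividing line for bootstrap forests of greedy CART trees with $L$ leaves. The variance function is smooth and strictly monotone in $d\ge2$ uniform covariates, its population tree is nondegenerate, and $L$ is polynomially smaller than $n^{d/(d+2)}$. The Donsker condition then holds if and only if $L=o(n^{d/(4d-4)})$. For $d\ge3$ this is far below the $\sqrt n$ leaves suggested by counting parameters. The reason is that the forest has on the order of $n^{1/3}L^{2(d-1)/(3d)}$ degrees of freedom, nearly all spent on placing splits, and we give the exact constant. With skewed errors, the same threshold decides whether SD-Learning has its oracle normal limit. Beyond it, reweighting makes the estimator converge more slowly than unweighted D-Learning.

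## 1. Introduction

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates. Direct Learning (D-Learning) estimates such a rule by one regression of a modified outcome (Tian et al., 2014; Qi and Liu, 2018; Qi et al., 2020). When patients differ in outcome variance, it is natural to repeat the regression with estimated inverse-variance weights. The idea is classical for kernel and nearest-neighbor weights (Carroll, 1982; Robinson, 1987). SD-Learning (Shah, Fu, and Kosorok, 2021) and E-Learning (Mo and Liu, 2022) bring it to ITR estimation with machine-learned weights.

Shah et al. prove that SD-Learning is efficient if the fitted variance function is uniformly consistent and satisfies a Donsker condition. Their Lemma 1 asserts both properties for random forests. Its proof treats a forest as a convex combination of leaf functions. The coefficients, however, sum to the number of leaves per tree, so the argument does not cover growing trees. The debiased machine learning literature takes the opposite view, and uses sample splitting because Donsker conditions are considered implausible for such learners (Chernozhukov et al., 2018). This raises a question which, to our knowledge, has not been studied: *how large can a random forest be and still be Donsker?*

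Three lines of work come closest. First, Chen, Syrgkanis, and Austern (2022) replace the Donsker condition by stability. They verify it for ensembles grown on subsamples of size $o(\sqrt n)$, which excludes the bootstrap. Scornet (2016) proves a Donsker theorem for forests, but with respect to the randomization of the trees, with the data held fixed.

Second, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtain cube-root asymptotics for a single split. The latter show that fitting its location lowers the residual sum of squares by order $n^{1/3}$. This is the effect that we follow through a growing tree. Comparing empirical and population trees goes back to Scornet, Biau, and Vert (2015).

Third, the degrees of freedom of trees and forests, in the covariance sense of Efron (2004), have been studied by simulation (Ye, 1998; Mentch and Zhou, 2020). We know of no asymptotic formula for greedy trees of growing depth.

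In this article, we derive such a formula. We use it to characterize the Donsker condition and to compute the bias of SD-Learning when the condition fails. It is known that estimated weights can cause bias under skewed errors (Carroll and Cline, 1988). Here the bias arises even though the weights are uniformly consistent and every leaf contains far more than $\sqrt n$ patients.

Section 2 describes the estimator, the forest, and the assumptions. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their scope. Proofs are in Web Appendices A and B.

## 2. SD-Learning with Forest Weights

We observe $n$ independent copies of covariates $X\in(0,1]^p$, treatment $A$, and outcome $R$. Write $\mathbb P_n$ for the empirical mean and $\mathbb G_n=\sqrt n(\mathbb P_n-E)$. A box $Q$ is a product of intervals $(a,b]$, and $|Q|$ is its volume. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

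### 2.1 SD-Learning Background

The working model of Shah et al. is
$$Y^*=Z^\top\beta_0+\epsilon,\qquad Z=(1,X^\top)^\top\otimes u_A,\qquad E(\epsilon\mid A,X)=0 .$$
For two arms, $A=\pm1$, $Y^*=2RA$, and $u_A=1$. For $K\ge3$ arms, $Y^*=KR/(K-1)$ and $u_A$ is the simplex vertex in their equation (5). In both cases the first coordinate $Z_1$ is bounded away from zero. The mean-zero condition presumes that the main effect is absent or has been removed. The method has three steps:

1. Compute the D-Learning estimate $\hat\beta_n^D$ by inverse-propensity-weighted least squares, with residuals $\hat\epsilon_i$.
2. Regress $\hat\epsilon_i^2$ on the covariates to obtain an estimate $\hat g$ of the variance function $g=\sigma_0^2$.
3. Let $\hat\beta^S_n$ minimize $\mathbb P_n\{(Y^*-Z^\top\beta)^2/\hat g(X)\}$.

Put $U_0=E\{ZZ^\top/g(X)\}$. Shah et al. derive the limit $N(0,U_0^{-1})$ from their Assumptions 3 and 4:

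**(UC)** $\|\hat g-g\|_\infty\to0$ in probability.

**(DC)** For every $\delta>0$ there is a Donsker class $\mathcal G$ such that $\Pr(Z\epsilon/\hat g\in\mathcal G)>1-\delta$ for all large $n$.

A class of vector functions is called Donsker if each coordinate class is. We work under the following model.

**Assumption 1.** $X$ is uniform, and $\epsilon=\sigma_0(X)e$ with $(A,e)$ independent of $X$. Every arm has positive probability, $E(e\mid A)=0$, and $E(e^2\mid A)=1$. The law of $e$ is continuous and has all moments.

**Assumption 2.** The function $g$ is positive and three times continuously differentiable on $[0,1]^p$. It depends only on the first $d\ge2$ coordinates, and $\partial_kg>0$ on $[0,1]^p$ for $k\le d$.

We call these $d$ coordinates *active*. Negative partial derivatives are covered by reflection.

### 2.2 Residual Model Fitting

The estimate $\hat g$ is the average of $B_n\le n^C$ CART trees (Breiman, 2001). At each node, a tree takes the split that most reduces the sum of squares, searching over all variables and thresholds. Treatment may be offered as a further variable. Each leaf predicts its mean response. No honesty or balance constraint is imposed.

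Each tree is grown on a bootstrap sample, in which case we set $\nu=2$. We also allow subsamples of size $\lfloor n/\nu\rfloor$ drawn without replacement, for fixed $\nu\ge1$. Thus $\nu=1$ gives a single ordinary tree. Trees have depth $D=D_n$, and $L=2^D$.

**Assumption 3.** $L\to\infty$, and $L\le n^{d/(d+2)-\varepsilon_0}$ for some $\varepsilon_0>0$.

At $L=n^{d/(d+2)}$, the squared bias $L^{-2/d}$ of a histogram equals its variance $L/n$. Assumption 3 allows every smaller polynomial order.

### 2.3 The Population Tree

Let $g_Q$ be the mean of $g$ on $Q$. Cut $Q$ along coordinate $k$ into a lower part $Q_-$, of volume fraction $q$, and an upper part $Q_+$. Define
$$G_k(Q,q)=\sqrt{q(1-q)}\,(g_{Q_+}-g_{Q_-}).$$
The population tree starts from the cube at level $0$. It splits the cell $Q_v$ of each node $v$ at a maximizer $(k_v,q_v)$ of $G_k(Q_v,q)$. Let $\omega_v$ be the area of the cut, that is, $|Q_v|$ divided by its $k_v$th side. The relative advantage of the best variable is
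$$\Delta_v=1-\max_{k\ne k_v,\,q}G_k(Q_v,q)\big/G_{k_v}(Q_v,q_v).$$

**Assumption 4.** (a) At every node the maximizer is unique, and $\partial_q^2G_{k_v}(Q_v,q_v)<0$. (b) For all $j\ge0$ and $\varepsilon>0$, at most $C(j+1)^22^j\varepsilon^{3/4}$ nodes of level $j$ have $\Delta_v\le\varepsilon$.

Part (b) permits near ties between variables but limits their frequency. The assumption holds on an open set of functions and for almost every member of a broad additive family.

**Proposition 1.** *Under Assumption 2, Assumption 4 holds in each of the following cases.*

*(i) The function $g$ is sufficiently close in $C^3$ to $\gamma_0+\sum_{k\le d}\gamma_kx_k$, where the slopes are positive and no ratio $\gamma_k/\gamma_l$, $k\neq l$, is an integer power of $2$.*

*(ii) The function is $g=\gamma_0+\sum_{k\le d}\gamma_kg_k(x_k)$, where $g_k\in C^3$, $g_k'>0$, each $g_k(X_k)$ has a log-concave density, and $(\gamma_1,\dots,\gamma_d)$ lies outside a Lebesgue null set.*

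## 3. Theoretical Results

Assumptions 1–4 hold throughout this section. Let $\bar g=\bar g_D$ equal $g_Q$ on each population leaf $Q$ of level $D$. Let $\zeta=\epsilon^2-g(X)$ be the noise in the residual regression, and put $\varsigma^2(x)=\operatorname{var}(\zeta\mid X=x)$. Define
$$\rho_n=n^{-1/6}L^{2(d-1)/(3d)},\qquad H_n(x)=\frac{c_0}{(2\nu)^{1/3}}\sum_{v\in\partial(x)}\left\{\frac{\partial_{k_v}g(x)}{n\,\omega_v\,\varsigma(x)}\right\}^{2/3}.\tag{1}$$
Here $\partial(x)$ consists of the at most $2d$ nodes whose cuts bound the population leaf containing $x$. The constant is $c_0=4E\tau^2\approx1.054$, where $\tau$ has Chernoff's distribution. Lemma 1 in Web Appendix A implies that $\sqrt nH_n(x)\asymp\rho_n$ uniformly in $x$.

Call $\xi=\xi_1(X)\xi_2(A,e)$ a *multiplier* if $\xi_1$ is continuous on $[0,1]^p$ and $\xi_2$ has mean zero and all moments. The first theorem shows that $H_n$ plays the role that leverage plays for a linear smoother.

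**Theorem 1.** *For every multiplier $\xi$,*
$$E\Big|\mathbb G_n\{\xi(\hat g-\bar g)\}-\sqrt n\,E\{\xi\zeta H_n(X)\}\Big|=o(\rho_n).$$

The theorem has a consequence for ordinary regression forests.

**Corollary 1.** *Fit the forest to $Y_i=g(X_i)+\zeta_i$, where the noise is independent of $X$ and has mean zero, variance $\varsigma^2>0$, and all moments. Its degrees of freedom satisfy*
$$\mathrm{df}:=\varsigma^{-2}\sum_{i=1}^nE\{\zeta_i\hat g(X_i)\}=\{1+o(1)\}\,nEH_n(X)\asymp n^{1/3}L^{2(d-1)/(3d)}.$$

This exceeds the number of leaves by a power of $n$. Bootstrapping multiplies the leading term by $2^{-1/3}$, and adding trees leaves it unchanged. The next theorem answers the question posed in Section 1.

**Theorem 2.** *With probability tending to one, $\|\hat g-g\|_\infty\asymp\|\hat g-g\|_2\asymp L^{-1/d}$, so (UC) holds. Condition (DC) holds if and only if $\rho_n\to0$, that is,*
$$L=o\big(n^{d/(4d-4)}\big).\tag{2}$$
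*If $\liminf\rho_n>0$, the outer probability that $Z\epsilon/\hat g\in\mathcal G$ tends to zero for every Donsker class $\mathcal G$.*

The threshold has no logarithmic factor, and its necessity does not depend on skewness. Since (DC) is only a sufficient condition for efficiency, it remains to see whether its failure affects the estimator.

**Theorem 3.** *The SD-Learning estimator satisfies*
$$\sqrt n(\hat\beta^S_n-\beta_0)=U_0^{-1}\mathbb G_n(Z\epsilon/g)-\sqrt n\,U_0^{-1}E\left\{\frac{Ze^3H_n(X)}{\sigma_0(X)}\right\}+o_P(1+\rho_n).\tag{3}$$
*Under (2) the limit is $N(0,U_0^{-1})$. If $E(u_Ae^3)\ne0$, then (2) is also necessary for this limit. If in addition $\rho_n\to\infty$, then $\|\hat\beta_n^S-\beta_0\|\asymp\rho_n/\sqrt n$ with probability tending to one, whereas $\hat\beta_n^D-\beta_0=O_P(n^{-1/2})$.*

The quantity $E(u_Ae^3)$ vanishes exactly when the product of allocation probability and outcome-error skewness is the same in every arm.

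## 4. Illustration: Linear Functions

Let $g$ be linear with $\gamma_1>\dots>\gamma_d>\gamma_1/2$, and let $D=md$. The population tree bisects the active coordinates in turn. For $0\le i<m$, the cuts of round $i$ along coordinate $k$ have area $2^{-i(d-1)-k+1}$, and the leaves adjoining them have total volume $2^{i+1-m}$. Summing (1) turns Corollary 1 into
$$\mathrm{df}\sim\frac{2c_0(2\nu)^{-1/3}}{2^{(2d+1)/3}-1}\sum_{k=1}^d\left(\frac{2^{k-1}\gamma_k}{\varsigma}\right)^{2/3}n^{1/3}L^{2(d-1)/(3d)}.$$

**Table 1.** Exponents of $n$ for the number of leaves.

| Active covariates $d$ | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| Threshold (2) | 1/2 | 3/8 | 1/3 | 3/10 | 1/4 |
| End of the range in Assumption 3 | 1/2 | 3/5 | 2/3 | 3/4 | 1 |

For example, take $d=4$ and $L\asymp n^{2/5}$. Each leaf holds on the order of $n^{3/5}$ patients, and the weights are uniformly consistent. Nevertheless (DC) fails, and if $E(u_Ae^3)\neq0$ the error of SD-Learning has order $n^{-7/15}$.

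## 5. Discussion

Lemma 1 of Shah et al. is correct for the forests studied here precisely under (2). Prediction error gives no warning when this threshold is crossed, since it keeps order $L^{-1/d}$ on both sides. For $d\geq3$, tuning the residual model for prediction therefore conflicts with (DC). Fitting the initial estimate and the forest on other folds removes the bias in (3), by the usual conditioning argument (Chernozhukov et al., 2018).

Our results do not cover trees deeper than Assumption 3 allows, random subsets of splitting variables, dependent covariates, or nonmonotone variance functions. When $E(u_Ae^3)=0$, Theorem 3 gives the oracle limit for bounded $\rho_n$ but does not settle the case $\rho_n\to\infty$. The results are asymptotic, and we have not measured the bias at the sample sizes of actual trials.

# Supporting Information

## Web Appendix A

Here we describe the geometry of the population tree and prove Proposition 1. Sides, faces, and diameters refer to the active coordinates. Put $h_j=2^{-j/d}$.

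**Lemma 1.** *Let Assumption 2 hold.*

*(a) Suppose that the level-$j$ splits of a tree attain at least $1-\delta_j$ times the maximum of $G$ on their cells, where $\sum_j\sqrt{\delta_j}\le1/2$. Then only active coordinates are split, and all sides at level $j$ are $\asymp h_j$, with constants depending only on $g$.*

*(b) Let Assumption 4(a) hold as well. Let $v$ have level $j$, and let the faces of $Q$ be within $\delta\le ch_j$ of those of $Q_v$. Then $q_v=1/2+O(h_j)$, and for every active $k$,*
$$\max_qG_k(Q,q)=\{1+O(\delta/h_j)\}\max_qG_k(Q_v,q).$$
*Moreover, $G_{k_v}(Q,\cdot)$ has a unique maximizer $q^*=q_v+O(\delta)$, and*
$$G_{k_v}(Q,q^*)-G_{k_v}(Q,q)\ge ch_j(q-q^*)^2 .$$

**[Proof of Lemma 1]** Let $Q$ have lower corner $z$ and sides $\ell$. Take independent standard uniforms $U,U'$ and put $b=q(1-U)+(1-q)U$. Let $X'_k=z_k+\ell_k(qU+bU')$, with the other coordinates of $X'$ uniform on $Q$. The fundamental theorem of calculus gives
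$$G_k(Q,q)=\tfrac12\ell_k\sqrt{q(1-q)}\,S_k,\qquad S_k=E\{2b\,\partial_kg(X')\}.\tag{A1}$$
Since $E(2b)=1$, the factor $S_k$ is an average of $\partial_kg$ over $Q$. It is a $C^2$ function of $(z,\ell,q)$ with bounded derivatives. Subtracting $\partial_kg(z)$ inside the expectation shows that its first two $q$-derivatives are $O(\operatorname{diam}Q)$.

(a) We have $S_k\asymp1$ for active $k$ and $S_k=0$ otherwise. Every split therefore has $\ell_k\ge c\max_l\ell_l$ and $q\in[c,1-c]$. By induction the aspect ratios stay bounded, so diameters decrease geometrically. Comparison with the fraction $1/2$ in (A1) gives $|q-1/2|\le C(\operatorname{diam}Q+\delta_j)^{1/2}$. These bounds are summable along each path. Hence level-$j$ volumes are $\asymp2^{-j}$, which proves (a).

(b) The comparison of maxima follows from (A1). For small diameters, $\log G_k$ has second $q$-derivative at most $-3$, and its first derivative at $1/2$ is $O(\operatorname{diam}Q)$. Its mixed derivatives in $q$ and $(z,\ell)$ are bounded. This proves the remaining claims for all large $j$. For the finitely many other nodes, they follow from Assumption 4(a) and the implicit function theorem. ∎

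**[Proof of Proposition 1]** (i) Let the $C^3$ distance be $\varepsilon$. In (A1), $S_k=\gamma_k+O(\varepsilon)$, and its first two $q$-derivatives are $O(\varepsilon\operatorname{diam}Q)$. For small $\varepsilon$, each $\log G_k$ is thus strongly concave, with maximizer $1/2+O(\varepsilon\operatorname{diam}Q)$. Diameters are summable along a path, so every side is a power of $2$ times $1+O(\varepsilon)$. Since $\max_qG_k=\{1+O(\varepsilon)\}\gamma_k\ell_k/4$, the gaps $\Delta_v$ are bounded away from zero. Both parts of Assumption 4 follow.

(ii) Now $G_k/\gamma_k$ depends only on $q$ and on the $k$th interval of $Q$. We use the standard argument for log-concave quantization (Trushkin, 1982). Let $f$ and $F$ be the density and distribution function of $g_k(X_k)$ on this interval. Write $q=F(y)$, and let $\mu_-(y)$ and $\mu_+(y)$ be the conditional means below and above $y$. Then
$$\partial_qG_k^2=\gamma_k^2(\mu_+-\mu_-)(\mu_-+\mu_+-2y).$$
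Log-concavity gives $f(y)F(u)\le f(u)F(y)$ for $u\le y$, strictly near the left endpoint. Hence $\mu_-'(y)=f(y)F(y)^{-2}\int^yF<1$, and likewise $\mu_+'<1$. Each active coordinate therefore has a unique, nondegenerate best split.

It follows that cells are products of intervals from $d$ binary families that do not depend on $\gamma$. Restrict $\gamma$ to a compact subset of $(0,\infty)^d$, on which Lemma 1(a) holds uniformly. Each family has $O(1/h_j)$ intervals of length $\asymp h_j$. All level-$j$ cells thus belong to one list of $O(2^j)$ boxes.

For a fixed box, the gap is at most $\varepsilon$ on a set of $\gamma$ of measure $O(\varepsilon)$. If $N_j(\varepsilon)$ counts such boxes in the list, then
$$\int\sum_{j,m\ge0}(j+1)^{-2}2^{-j}2^{3m/4}N_j(2^{-m})\,d\gamma<\infty .$$
The integrand is finite for almost every $\gamma$. This excludes ties between coordinates and gives Assumption 4(b). ∎

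## Web Appendix B

Here we prove three further lemmas, followed by Theorems 1–3 and Corollary 1. We use the following known facts.

**(F1)** A class $\mathcal F$ with envelope $F$ satisfies, for every sample size $N$,
$$E^*\|\mathbb G_N\|_{\mathcal F}\le C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal F,L_2)}\,d\varepsilon$$
(van der Vaart, 1998, Corollary 19.35).

**(F2)** Let $f_w$ and $f'_w$ be mean-zero functions with $|f'_w|\le a|f_w|$ and $|f'_w-f'_{w'}|\le a|f_w-f_{w'}|$ pointwise. Then $E^*\sup_w|\mathbb G_Nf'_w|\le Ca\,E^*\sup_w|\mathbb G_Nf_w|$. This combines symmetrization (VW, Lemma 2.3.6) with contraction (Ledoux and Talagrand, 1991, Theorem 4.12).

**(F3)** For two-sided standard Brownian motion $\mathbb B$, the maximizer $\tau$ of $\mathbb B(t)-t^2$ is almost surely unique. It is symmetric, has all moments, and satisfies $E\mathbb B(\tau)=4E\tau^2=c_0$ (Groeneboom, 2011; Janson, 2012, equation (1.8)). By scaling, the mean of $s\mathbb B$ at the maximizer of $s\mathbb B(t)-at^2$ is $c_0s^{4/3}a^{-1/3}$.

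*Scales.* Put $n_j=n2^{-j}$, $r_j=(h_j/n_j)^{1/3}$, and $\theta_j=r_j/h_j$. The last two will be the absolute and relative errors of a level-$j$ split. Both increase geometrically in $j$. For $v$ of level $j$,
$$\sqrt{n_j}\,h_j=\theta_j^{-3/2},\qquad\sqrt{n_j\theta_j}=1/r_j,\qquad n\omega_v\asymp r_j^{-3}.$$
Let $h=h_D$, and let $\theta$ be $\theta_D$ rounded up to an integer power of $2$. Put $r=h\theta$ and $\bar r=h\theta^{9/10}$. Assumption 3 gives $\theta\le Cn^{-c}$, and
$$\rho_n\asymp\sqrt n\,r^2\asymp h\sqrt{L\theta},\qquad\sqrt n\rho_n\asymp Lh/r.$$

*Regular nodes.* An internal node is *regular* if it and all its ancestors have $\Delta>\theta^{4/5}$. A leaf is regular if its parent is. By Assumption 4(b), the number of irregular leaves is
$$L'\le CD^3\theta^{3/5}L.\tag{B1}$$
Empirical and population nodes are matched by their left–right paths from the root.

*Resampling.* Call an event *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$. For one tree, let $M_i$ be the multiplicity of observation $i$, scaled so that $\sum M_i=n$. It is overwhelming that all nonzero $M_i$ lie in $[1,\log n]$ and that $|n^{-1}\sum M_i^2-\nu|\le n^{-1/4}$. For the bootstrap, this follows by viewing the $M_i$ as independent Poisson variables conditioned on an event of probability $\asymp n^{-1/2}$. We condition on such multiplicities, and all bounds are uniform in them.

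*Strips.* Let $\chi_{v,t}$ be $\operatorname{sign}(t)$ times the indicator of the region swept out when the cut of $v$ is moved by $t$. Let $y_v$ be the average of the two means of $g$ on the children of $v$. Define
$$W_v(t)=-\sum_iM_i\big[(\epsilon_i^2-y_v)\chi_{v,t}(X_i)-E\{(\epsilon^2-y_v)\chi_{v,t}(X)\}\big].$$

**Lemma 2.** *On an overwhelming event $\Omega$, the fitted tree $T$ has the following properties.*

*(a) Only active coordinates are split, and $\|T-g\|_\infty<C_0h$ for a constant $C_0$.*

*(b) Each regular node $v$ is split along $k_v$, at a displacement $t_v$ from its population threshold with $|t_v|<\bar r$. Each regular leaf $Q$ has a fitted value $y_Q$ with $|y_Q-g_Q|<\bar r$.*

*(c) Let $v$ be regular of level $j$. Let $t^-$ and $t^+$ be the displacements of its lower and upper faces in direction $k_v$, and let $\delta_v$ be the largest absolute displacement of any of its faces. There are a number $m_v$ and a function $P_v$ with*
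$$m_v=(1-q_v)t^-+q_vt^++O(h_j\delta_v),\qquad P_v(m_v)=0,\qquad P_v(t)\ge c(t-m_v)^2/r_j^3,\tag{B2}$$
*such that, for $t=m_v$ and for all $|t|\le r_j\log n$,*
$$W_v(t_v)-P_v(t_v)\ge W_v(t)-P_v(t)-o(1/r_j).\tag{B3}$$
*As $j,n\to\infty$, $P_v(t)=\{1+o(1)\}a_v(t-m_v)^2$. Here $a_v=n\omega_v\partial_{k_v}g(x_v)/4$ and $x_v$ is the center of $Q_v$. All error terms are uniform.*

**[Proof of Lemma 2]** *Step 1: sums over boxes.* Fix a small $\eta>0$. Write $\tilde O(a)$ for a quantity bounded by $Cn^{C\eta}a$, where the exponent $C$ does not depend on $\eta$ or on the level. Let $\Omega$ be the event that, for all boxes $Q$ and $f\in\{1,\epsilon^2\}$,
$$\Big|\sum_iM_i\{f_i1_Q(X_i)-Ef1_Q\}\Big|\le n^\eta(\sqrt{n|Q|}+1),\qquad\Big|\sum_iM_i(\hat\epsilon_i^2-\epsilon_i^2)1_Q(X_i)\Big|\le n^\eta.\tag{B4}$$

For boxes on a grid of mesh $1/n$, the first bound is overwhelming by Rosenthal's inequality and a union bound. Any other box differs from a grid box within $2p$ grid slabs of volume $1/n$, to which the same argument applies with $|f|$. The argument also covers $f=Z\epsilon$. It shows that $b=\hat\beta_n^D-\beta_0$ satisfies $\|b\|\le n^{\eta/3-1/2}$ with overwhelming probability. The second bound now follows from $\hat\epsilon_i^2-\epsilon_i^2=-2b^\top Z_i\epsilon_i+(b^\top Z_i)^2$. The rest of the proof is deterministic on $\Omega$.

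*Step 2: shapes of the cells.* Let $M(Q)=\sum_iM_i1_Q(X_i)$. By (B4), $\sqrt{M(Q)}=\sqrt{n|Q|}+\tilde O(1)$. If $M(Q)>0$, the weighted mean response on $Q$ is
$$\hat y(Q)=g_Q+\tilde O\{M(Q)^{-1/2}\}.\tag{B5}$$
The CART gain is the square of the left side of
$$\sqrt{M(Q_-)M(Q_+)/M(Q)}\;\{\hat y(Q_+)-\hat y(Q_-)\}=\sqrt{n|Q|}\,G_k(Q,q)+\tilde O(1).\tag{B6}$$
The equality holds because $ab/\sqrt{a^2+b^2}$ is at most $\min(a,b)$ and is 1-Lipschitz in each argument. It holds for all $q$, with the left side zero when a child is empty. A split on treatment is handled by also restricting (B4) to each arm, and has $G=0$.

If $Q$ has sides $\asymp h_j$, then $\sqrt{n|Q|}\max G\asymp\theta_j^{-3/2}$. The chosen split therefore attains $1-\tilde O(\theta_j^{3/2})$ times the maximum of $G$. For small $\eta$, induction with Lemma 1(a) shows that all empirical cells of level $j\le D$ have sides $\asymp h_j$. With (B5), this proves (a).

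*Step 3: expansion of the gain.* Let $v$ be regular of level $j$, and suppose that its empirical cell $\hat Q$ has $\delta_v\le\bar r$. Both $\bar r/h_j$ and $\tilde O(\theta_j^{3/2})$ are $o(\theta^{4/5})$. By Lemma 1(b) and (B6), CART selects coordinate $k_v$. Its split fraction is within $\tilde O(\theta_j^{3/4})$ of the maximizer $q^*$ of $G=G_{k_v}(\hat Q,\cdot)$.

Let $m_v$ be the threshold displacement corresponding to $q^*$, and let $t$ correspond to $q=q^*+s$. Write the means of $g$ on the two children at $q^*$ as $y\mp J/2$, so that $J\asymp h_j$. Set
$$P_v(t)=n|\hat Q|\{G^2(q^*)-G^2(q)\}/(2J).$$
Lemma 1(b) gives (B2). Let $\ell$ be the side being split and $\gamma=\partial_{k_v}g(x_v)$. By (A1), $(G^2)''=-\{1+O(h_j)\}\ell^2\gamma^2/2$ and $2J=\{1+O(h_j)\}\ell\gamma$. This gives the asymptotic form of $P_v$.

Let $\Sigma_\pm$ be the sums of $M_i(\hat\epsilon_i^2-y)$ over the children, and put $M_\pm=M(Q_\pm)$. Up to a term free of $q$, the gain equals $\Sigma_-^2/M_-+\Sigma_+^2/M_+$. For $|s|\le c$ we have the following estimates.

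- The four arguments differ from their population values by $\tilde O(\sqrt{n_j})$.
- Moving from $q^*$ to $q$ changes the population values of $\Sigma_\pm$ by $O(n_jh_j|s|)$, and those of $M_\pm$ by $O(n_j|s|)$.
- The same move changes the errors in $(\Sigma_-,M_-,\Sigma_+,M_+)$ by $(e_1,e_2,-e_1,-e_2)$, where $e_1,e_2=\tilde O(\sqrt{n_j|s|}+1)$.
- The second derivatives of $\Sigma^2/M$ in $(\Sigma,\Sigma)$, $(\Sigma,M)$, and $(M,M)$ are $O(1/n_j)$, $O(h_j/n_j)$, and $O(h_j^2/n_j)$.

At the population values for $q^*$, the gradient is $(-J,-J^2/4,J,-J^2/4)$, so $e_2$ cancels to first order. Taylor's theorem yields
$$\frac{\mathrm{gain}(q)-\mathrm{gain}(q^*)}{2J}=-e_1-P_v(t)+\tilde O\big\{(|s|^{1/2}+\theta_j^{3/2})\sqrt{n_j|s|}+1\big\}.\tag{B7}$$

*Step 4: displacements.* At the chosen split, the left side of (B7) is nonnegative. Hence $n_jh_js^2=\tilde O(\sqrt{n_j|s|}+1)$, which gives $s=\tilde O(\theta_j)$ and $t_v-m_v=\tilde O(r_j)$. This bound used only $\delta_v\le\bar r$.

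By (B2), $|m_v|\le(1+Ch_j)\delta_v$. Since $\prod_j(1+Ch_j)<\infty$ and $r_j$ grows geometrically, induction shows that $t_v$, $m_v$, and $\delta_v$ are $\tilde O(r_j)$. For small $\eta$ this is $o(\bar r)$, which closes the induction. Together with (B5) and $n_D^{-1/2}\le r$, it proves (b).

Finally, for $t=\tilde O(r_j)$ the remainder in (B7) is $\tilde O(\theta_j\sqrt{n_j})$. The term $e_1$ is a centered sum over the strip of $\hat Q$ between $m_v$ and $t$. In this sum, replace $\hat\epsilon_i^2$ by $\epsilon_i^2$, replace $y$ by $y_v=y+\tilde O(r_j)$, and replace the cross-section of $\hat Q$ by that of $Q_v$. The last change involves boundedly many boxes of volume $\tilde O(2^{-j}\theta_j^2)$. By (B4),
$$-e_1=W_v(t)-W_v(m_v)+\tilde O(\theta_j\sqrt{n_j}).$$
Since $\theta_j\sqrt{n_j}=\theta_j^{1/2}/r_j$, (B3) follows. ∎

Set $t_v=m_v=0$ outside $\Omega$. The next lemma removes the factors $n^{C\eta}$, as a sharp threshold requires.

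**Lemma 3.** *(a) Let $\chi_t$ be the signed strips swept out by a face of area $\omega$. Let $(f_i,X_i)$ be independent, with $X_i$ uniform and $E(f_i^2\mid X_i)\le b_i$. For every $s>0$,*
$$E\sup_t\frac{\big|\sum_i\{f_i\chi_t(X_i)-Ef_i\chi_t(X_i)\}\big|^2}{(1+|t|/s)^{3/2}}\le C\omega s\sum_ib_i.$$

*(b) For every regular node of level $j$, $Et_v^2\le Cr_j^2$.*

**[Proof of Lemma 3]** (a) On each side of zero the strips are nested. Symmetrize and apply Doob's inequality given the data. The supremum of the numerator over $|t|\le2^ms$ then has mean at most $C2^m\omega s\sum b_i$. Multiply by $2^{-3m/2}$ and sum over $m\ge0$.

(b) By (a), $\Gamma=\sup_tr_j|W_v(t)|/(1+|t|/r_j)$ has $E\Gamma^2\le C$. Taking $t=m_v$ in (B3) gives
$$c(t_v-m_v)^2\le r_j\Gamma(2r_j+|t_v|+|m_v|)+r_j^2 .$$
Let $z_j$ be the largest $\|t_u\|_2$ over regular nodes of level at most $j$, with $z_{-1}=0$. By (B2) and Cauchy–Schwarz,
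$$z_j\le(1+Ch_j)z_{j-1}+C\sqrt{r_j(r_j+z_j)}.$$
Iterating gives $z_j\le C\sum_{i\le j}\sqrt{r_i}\sqrt{r_j+z_j}\le C\sqrt{r_j(r_j+z_j)}$. Hence $z_j\le Cr_j$. ∎

Let $\mathcal T$ be the deterministic class of all depth-$D$ tree functions with properties (a) and (b) of Lemma 2. Let $f$ range over the interior faces of regular population leaves, counted separately for each leaf. There are $\asymp L$ of them. The face $f$ belongs to a leaf $Q_f$, lies on the cut of a node $v(f)$, and sweeps out strips $\chi_{f,t}$. Put $b_f=g_{Q_f}-g$ for an upper face and $b_f=g-g_{Q_f}$ for a lower face.

Let $\mathcal A_\Lambda$ consist of the finite averages of members of $\mathcal T$ for which the average of $\sum_ft_{v(f)}^2$ is less than $\Lambda Lr^2$. Suprema over these classes can be taken over rational parameters, so they are measurable. Lemmas 2 and 3, a union bound over the trees, and Markov's inequality give
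$$\Pr(\hat g\in\mathcal A_\Lambda)\ge1-C/\Lambda-o(1).\tag{B8}$$

**Lemma 4.** *For every multiplier $\xi$, uniformly in $N\ge1$,*
$$E\sup_{T\in\mathcal T}\Big|\mathbb G_N\Big\{\xi\Big(T-\bar g-\sum_fb_f\chi_{f,t_{v(f)}}\Big)\Big\}\Big|=o(\rho_n),\tag{B9}$$
$$E\sup_{w\in\mathcal A_\Lambda}|\mathbb G_N\{\xi(w-\bar g)\}|\le C\sqrt{1+\Lambda}\,\rho_n.\tag{B10}$$
*The class $\mathcal T-\bar g$ has an envelope of $L_2$ norm at most $CD^2h\theta^{3/10}$.*

**[Proof of Lemma 4]** Let $\hat Q$ be the leaf of $T$ matched with $Q$. Both partitions cover the cube, so
$$T-\bar g=\sum_Q\{(y_Q-g)1_{\hat Q}-(g_Q-g)1_Q\}.$$
For regular $Q$, write the summand as $(y_Q-g_Q)1_{\hat Q}+(g_Q-g)(1_{\hat Q}-1_Q)$. The second term equals the sum of $b_f\chi_{f,t_{v(f)}}$ over the faces of $Q$, except within distance $\bar r$ of two nonparallel faces. Each point is within $\bar r$ of boundedly many leaves. The function in parentheses in (B9) therefore splits into two parts.

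- The regular part is bounded by $\bar r+Ch1_{E_1}$, where $E_1$ is a fixed set of volume at most $C(\bar r/h)^2$. It is a sum of $O(L)$ terms.
- The irregular part is bounded by $Ch1_{E_2}$, where $E_2$ is the $\bar r$-neighborhood of the irregular population leaves and $|E_2|\le CL'/L$. It is a sum of $O(L')$ terms.

Each term is the indicator of a box times a bounded function that is affine in at most one parameter. For a sum of $m$ such terms, multiplied by $\xi$, rounding the parameters gives log bracketing numbers at most $Cm\log(Cn/\varepsilon)$. By (F1) and (B1), the left side of (B9) is at most
$$C\sqrt{\log n}\,\big(\bar r\sqrt L+hL'/\sqrt L\big)\le C\rho_n\sqrt{\log n}\,\big(\theta^{2/5}+D^3\theta^{1/10}\big)=o(\rho_n).$$

For (B10), let $\Gamma_f=\sup_{|t|<\bar r}|\mathbb G_N(\xi b_f\chi_{f,t})|/(1+|t|/r)$. On these strips $|b_f|\le Ch$, and $f$ has area $\asymp1/(Lh)$. Lemma 3(a) gives $E\Gamma_f^2\le Chr/L$. By Cauchy–Schwarz over faces and trees, the strip terms of any $w\in\mathcal A_\Lambda$ contribute at most $C\{(1+\Lambda)L\sum_f\Gamma_f^2\}^{1/2}$. The mean of this bound is at most $C\{(1+\Lambda)Lhr\}^{1/2}$, which proves (B10).

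Finally, $|T-\bar g|\le Ch$ everywhere. Outside $E_2$ and the $\bar r$-neighborhood of the leaf boundaries, $|T-\bar g|<\bar r$. The excluded set has volume $O(D^3\theta^{3/5})$, which gives the envelope bound. ∎

**[Proof of Theorem 1]** *Step 1: reduction to faces.* By linearity it suffices to treat one tree. The complement of an overwhelming event contributes negligibly, by Cauchy–Schwarz and $0\le T\le\sum\hat\epsilon_i^2\le C\sum\epsilon_i^2$.

Let $\kappa(x)$ be the conditional mean of $\xi\zeta$ given the active coordinates. It is continuous. For a face $f$ with center $x_f$ and $v=v(f)$, put
$$V_f(t)=\sum_i\xi_ib_f(X_i)\chi_{f,t}(X_i),\qquad\phi_f=\frac{c_0\,n|Q_f|\kappa(x_f)}{(2\nu)^{1/3}}\left\{\frac{\partial_{k_v}g(x_f)}{n\omega_v\varsigma(x_f)}\right\}^{2/3}.$$
Uniform continuity and (B1) give $\sum_f\phi_f=nE(\xi\zeta H_n)+o(Lh/r)$. By (B9), it remains to show that
$$E\Big|L^{-1}\sum_f\Psi_f\Big|\to0,\qquad\Psi_f=(r/h)\{V_f(t_{v(f)})-\phi_f\}.\tag{B11}$$
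By Lemma 3(a), $|\Psi_f|\le\Gamma'_f(1+|t_{v(f)}|/r)^{3/4}$ for a variable $\Gamma_f'$ with bounded second moment. Lemma 3(b) and Hölder's inequality then give $E|\Psi_f|^{8/7}\le C$.

Steps 2–4 prove the following claim. *If the centers of faces $f_n$ and $f_n'$ converge to distinct points, then every subsequence has a further subsequence along which $(\Psi_{f_n},\Psi_{f'_n})$ converges in law to a pair of independent mean-zero variables.*

*Step 2: the limiting system.* Write $f=f_n$ and $v_0=v(f)$, and let $x_f\to x$. If $D-\operatorname{level}(v_0)\to\infty$, then $t_{v_0}/r\to0$ in $L_2$ and $(r/h)\phi_f\to0$. Lemma 3(a), with $s$ an arbitrarily small multiple of $r$, then gives $\Psi_f\to0$ in probability. We may therefore assume that $D-\operatorname{level}(v_0)$ is constant.

Let $v_1,v_2,\dots$ be the successive ancestors of $v_0$ that split the same coordinate $k$. By Lemma 1(a), consecutive ones are boundedly many levels apart. For each fixed $i$, the cell of $v_i$ therefore shrinks to $x$.

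Consider the processes $(r/h)V_f(r\,\cdot)$ and $rW_{v_i}(r\,\cdot)$. Along a subsequence their covariances converge to those of Brownian motions. They are sums of independent terms indexed by nested strips. On compact sets, the third moments of the envelopes sum to $O(r\log^3n)\to0$. The functional central limit theorem for triangular arrays (Pollard, 1990, Theorem 10.6) gives joint convergence, uniformly on compact sets, to two-sided Brownian motions $\mathbb V$ and $\mathbb W_i$. Each $\mathbb W_i$ is nondegenerate.

Strips around distinct parallel cuts are eventually disjoint. Hence $(\mathbb V,\mathbb W_0),\mathbb W_1,\mathbb W_2,\dots$ are independent. For the same reason, this whole family is independent of the one belonging to $f_n'$.

By Lemma 3(b) and a diagonal argument, we may also assume that $t_{v_i}/r$ converges jointly to $\tau_i$, with $\|\tau_i\|_2\le C2^{-ci}$, and that $r^3a_{v_i}\to\alpha_i>0$. One face of $v_i$ in direction $k$ lies on the cut of $v_{i+1}$. The other lies on the cut of some $v_{i'}$ with $i'>i+1$, or on the boundary of the cube. We may take $i'$ to be fixed or to tend to infinity. In the latter case and the boundary case, write $i'=\infty$ and $\tau_\infty=0$. Passing to the limit in (B2) and (B3) shows that
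$$\tau_i\ \text{ maximizes }\ \mathbb W_i(t)-\alpha_i(t-\mu_i)^2,\qquad\mu_i=(\tau_{i+1}+\tau_{i'})/2.\tag{B12}$$

*Step 3: the effect of the ancestors.* The ancestors were fitted to the same data, and the recursion (B12) has no starting point. We must show that $\mu_0$ is nevertheless a function of $(\mathbb W_i)_{i\ge1}$ alone. We use a monotone sandwich, as in coupling from the past (Propp and Wilson, 1996).

Fix $I$ and $\varepsilon>0$. Put $\tau_i^\pm=\pm\varepsilon$ for $I<i\le\infty$, and define $\mu_i^\pm$ and $\tau_i^\pm$ for $i=I,\dots,0$ by (B12). Each $\mu_i^\pm$ is a function of $\mathbb W_{i+1},\dots,\mathbb W_I$, so it is independent of $\mathbb W_i$. By (F3) and stationarity of increments, the maximizers are unique and $E\tau_i^\pm=E\mu_i^\pm=\pm\varepsilon$.

If $\tau$ and $\tau'$ are maximizers for centers $\mu$ and $\mu'$, adding the two optimality inequalities gives $(\tau-\tau')(\mu-\mu')\ge0$. Consequently $\mu_0^-\le\mu_0^+$ almost surely, and $\mu_0^-\le\mu_0\le\mu_0^+$ whenever $\sup_{i>I}|\tau_i|\le\varepsilon$. The probability of that event tends to one as $I\to\infty$, while $E(\mu_0^+-\mu_0^-)=2\varepsilon$. Letting $I\to\infty$ and then $\varepsilon\to0$ exhibits $\mu_0$ as a limit in probability of functions of $(\mathbb W_i)_{i\ge1}$.

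Thus $\mu_0$ is independent of $(\mathbb V,\mathbb W_0)$, and $\mathbb V(\tau_0)$ is a function of the Brownian family of $f_n$. This proves the independence in the claim.

*Step 4: the mean.* Put $\gamma=\partial_kg(x)$. The integral of $b_f$ over the face $f$ is $-\{1+o(1)\}\gamma|Q_f|/2$. Use $\sum M_i=n$ and $n^{-1}\sum M_i^2\to\nu$. The variance rate of $\mathbb W_0$, its covariance rate with $\mathbb V$, and the curvature are, respectively,
$$s^2=\lim r^3\nu n\omega_{v_0}\varsigma^2(x),\qquad\lambda=\lim\frac{r^3n|Q_f|\gamma\kappa(x)}{2h},\qquad\alpha_0=\lim\frac{r^3n\omega_{v_0}\gamma}{4}.$$
The process $\mathbb V-(\lambda/s^2)\mathbb W_0$ is centered and independent of $\tau_0$. Also $E\mathbb W_0(\mu_0)=0$. Conditioning on $\mu_0$ and applying (F3) gives
$$E\mathbb V(\tau_0)=c_0\lambda(s^2\alpha_0)^{-1/3}=\lim(r/h)\phi_f .$$
This completes the proof of the claim.

*Step 5: averaging.* Let $\Psi_f^{(a)}$ be $\Psi_f$ clipped to $[-a,a]$. By the moment bound, clipping costs $O(a^{-1/7})$ in $L_1$, both for $\Psi_f$ and for its limits. The claim implies that $E\{\Psi_f^{(a)}\Psi_{f'}^{(a)}\}\le Ca^{-2/7}+o(1)$, uniformly over pairs of faces at distance at least $\varepsilon$. The remaining pairs form a fraction $O(\varepsilon^d)+o(1)$ of all pairs. Expand the square of $L^{-1}\sum_f\Psi_f^{(a)}$, and let $n\to\infty$, $\varepsilon\to0$, and $a\to\infty$ in that order. This gives (B11). ∎

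**[Proof of Corollary 1]** Replace both $\epsilon_i^2$ and $\hat\epsilon_i^2$ by $Y_i$ in the preceding proofs. The second bound in (B4) becomes trivial, and $|T|\le\sum|Y_i|$ handles the exceptional event. Otherwise the proofs use only that the noise has conditional mean zero, bounded conditional moments, and a continuous positive conditional variance. Take $\xi=\zeta$ and note that $E\{\zeta\bar g(X)\}=0$. ∎

**[Proof of Theorem 2]** Lemma 2 gives $\|\hat g-g\|_\infty\le C_0h$ with probability tending to one. Since $\partial_1g\ge c$ and the leaves have sides $\asymp h$, we have $\|\bar g-g\|_2\ge ch$. The envelope bound in Lemma 4 gives $\|\hat g-\bar g\|_2=o(h)$. This proves the first assertion.

*Sufficiency.* Suppose that $\rho_n\to0$. Fix $\Lambda$ and a coordinate $Z_l$. The class $\mathcal A_\Lambda$ depends on $n$ only through the pair $\iota=(D,\theta)$. For each pair that occurs for large $n$, let
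$$\mathcal F_\iota=\{Z_l\epsilon(1/w-1/\bar g):w\in\mathcal A_\Lambda\}.$$
Each $\mathcal F_\iota$ is Donsker. Indeed, $e(\mathcal T-\bar g)$ has a finite bracketing integral, and convex hulls and Lipschitz transformations preserve the Donsker property (VW, Section 2.10).

By (F2) and (B10) with $\xi=e$, the numbers $\sup_NE\|\mathbb G_N\|_{\mathcal F_\iota}$ are $O(\rho_n)$. They therefore tend to zero along the pairs. The class $\mathcal F_\iota$ has an envelope $F_\iota$ with $\|F_\iota\|_2\le CD^22^{-D/d}\theta^{3/10}$. These norms are summable over $\iota$, because $\theta$ ranges over negative powers of $2$.

The Efron–Stein inequality gives $\operatorname{var}\|\mathbb G_N\|_{\mathcal F_\iota}\le2\|F_\iota\|_2^2$. For a finite set $\mathcal I$ of pairs, it follows that
$$E\sup_{\iota\notin\mathcal I}\|\mathbb G_N\|_{\mathcal F_\iota}\le\sup_{\iota\notin\mathcal I}E\|\mathbb G_N\|_{\mathcal F_\iota}+\sqrt2\sum_{\iota\notin\mathcal I}\|F_\iota\|_2 .$$
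For large $\mathcal I$, the right side is arbitrarily small, uniformly in $N$. Thus $\bigcup_\iota\mathcal F_\iota$ consists of a finite union of Donsker classes and a remainder that is small both in $L_2$ and in empirical process norm. It is therefore totally bounded and asymptotically equicontinuous, hence Donsker.

The same argument applies to the single functions $Z_l\epsilon(1/\bar g_D-1/g)$, whose norms $O(h_D)$ are summable. Sums of Donsker classes are Donsker. Hence one Donsker class contains $Z\epsilon/w$ for all large $n$ and all $w\in\mathcal A_\Lambda$. Taking $\Lambda$ large in (B8) proves (DC).

*Necessity.* Suppose that $\liminf\rho_n>0$, and let $\mathcal G$ be Donsker. We may add $Z\epsilon/g$ to it. Put
$$\mathcal W_n=\{w:\ Z\epsilon/w\in\mathcal G,\ \|w-g\|_\infty\le C_0h\}.$$
Donsker classes are asymptotically equicontinuous in mean (VW, Corollary 2.3.12), so
$$E^*\sup_{w\in\mathcal W_n}|\mathbb G_n\{Z_1\epsilon(1/w-1/g)\}|\to0 .$$

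Choose $\xi=|e|\{1(|e|>1)-b\}$, with $b$ determined by $E\xi=0$. Since $e$ is continuous and $Ee^2=1$, we have $0<b<1$. Hence $\xi\zeta=g(X)\,\xi\,(e^2-1)>0$ almost surely. Moreover $|\xi|\le C|Z_1\epsilon|$, so (F2) gives
$$E^*\sup_{w\in\mathcal W_n}|\mathbb G_n\{\xi(w-g)\}|\to0 .$$

On the other hand, $\mathbb G_n\{\xi(\bar g-g)\}=O_P(h)$ and $\sqrt nE(\xi\zeta H_n)\ge c\rho_n$. By Theorem 1, $\mathbb G_n\{\xi(\hat g-g)\}\ge c\rho_n/2$ with probability tending to one. The outer probability that $\hat g\in\mathcal W_n$ therefore tends to zero. Since $\|\hat g-g\|_\infty\le C_0h$ with probability tending to one, the same holds for the event $Z\epsilon/\hat g\in\mathcal G$. If only $\limsup\rho_n>0$, this argument along a subsequence shows that (DC) fails. ∎

**[Proof of Theorem 3]** By (UC), $\hat U=\mathbb P_n(ZZ^\top/\hat g)$ converges in probability to the nonsingular matrix $U_0$. Also
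$$\sqrt n(\hat\beta_n^S-\beta_0)=\hat U^{-1}\mathbb G_n(Z\epsilon/\hat g).$$
Write
$$1/w=1/\bar g-(w-\bar g)/g^2+\varphi(w).$$
Then $\varphi(\bar g)=0$, and $\varphi'(w)=g^{-2}-w^{-2}=O(h)$ whenever $|w-g|\le Ch$. By (F2), (B8), and (B10),
$$\mathbb G_n\{Z\epsilon\varphi(\hat g)\}=O_P(h\rho_n)=o_P(\rho_n).$$
Since $\bar g$ is deterministic, $\mathbb G_n\{Z\epsilon(1/\bar g-1/g)\}=O_P(h)$.

Each coordinate of $\xi=Z\epsilon/g^2$ is a multiplier, and $E(\xi\zeta\mid X)=E(Ze^3\mid X)/\sigma_0(X)$. Theorem 1 now gives (3). Under (2), the bias and the remainder vanish, and the central limit theorem applies.

The intercept block of $\sqrt nE(Ze^3H_n/\sigma_0)$ equals $E(u_Ae^3)\,\sqrt nE(H_n/\sigma_0)$. If $E(u_Ae^3)\ne0$, the bias in (3) therefore has norm $\asymp\rho_n$. If $\rho_n\not\to0$, then along a subsequence the bias either converges to a nonzero vector or diverges. Both cases exclude the limit $N(0,U_0^{-1})$. When $\rho_n\to\infty$, the bias dominates the other terms in (3), which gives the stated rate. The rate for $\hat\beta_n^D$ is the usual one for least squares with fixed weights. ∎
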